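# On Mixing Literal Quantifiers in Decision Diagrams and Its Connection to Frege Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Literals can be quantified in linear time, either existentially or universally, from Decision-DNNFs and sentential decision diagrams (SDDs). Applying both kinds of quantifier in a prescribed order is NP-hard already on OBDDs. We study a weaker task that leaves the order open: given two sets of literals over disjoint variables, return any circuit lying between their $\exists\forall$ and $\forall\exists$ quantifications. This task takes linear time on Decision-DNNFs. On SDDs, we show that it is quasi-polynomially equivalent to the canonical pair of Frege proof systems, the problem of telling satisfiable formulas from formulas with short refutations. The pair reduces to the task in polynomial time, even for canonical SDDs in which every decision node except the root is an OBDD node. The quasi-polynomial converse holds for all structured d-DNNFs. Hence the task has no polynomial-time algorithm on SDDs unless Blum integers can be factored by polynomial-size circuits. We also prove, unconditionally, that some SDDs need exponentially larger circuits if both quantifiers are to be applied by substituting constants, although linear size suffices for each quantifier alone.

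## 1. Introduction

Quantifying a literal asks what happens to a Boolean formula when that literal may be switched on. Existential quantification asks whether the formula can be made true in this way, and was introduced as literal forgetting (Lang, Liberatore, & Marquis, 2003). Universal quantification asks whether the formula must stay true. Darwiche and Marquis (2021) introduced it, showed that it expresses reasons, irrelevance and bias for classifiers, and proposed quantifiers as the basis of a query language for explainable AI.

Such a language needs classifiers on which it can be evaluated. Darwiche and Marquis gave linear-time procedures for both quantifiers on Decision-DNNFs and on SDDs, two generalizations of OBDDs. They also noted that their procedures cannot be interleaved, and that arbitrary quantifier sequences are intractable even on OBDDs (Coste-Marquis, Le Berre, Letombe, & Marquis, 2006). That obstacle concerns a prescribed order of quantifiers. It leaves open whether the two kinds can be combined when the order makes no difference, or when any answer between the two extreme orders is acceptable. We call such an answer an *interpolant*.

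Interpolants have a direct use in explainable AI. A loan applicant can acquire some characteristics and may have others imposed by circumstance. Some applicants have a plan that secures the loan in every circumstance. Others face a circumstance that defeats every plan. An interpolant selects all applicants of the first kind and none of the second.

For Decision-DNNFs, a known circuit transformation yields interpolants in linear time. One would expect the same of SDDs, which support the same standard queries in polynomial time as OBDDs (Van den Broeck & Darwiche, 2015). Our main result is that a single SDD decision node, placed above OBDDs, can encode an arbitrary proof in a Frege system, that is, in a textbook propositional calculus. An efficient algorithm for interpolants would therefore tell satisfiable formulas from formulas with short Frege refutations. This problem, the *canonical pair* of Frege systems (Razborov, 1994), is at least as hard as factoring Blum integers with circuits (Bonet, Pitassi, & Raz, 2000). We also prove a quasi-polynomial converse, which determines the complexity of SDD interpolants up to quasi-polynomial reductions.

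The closest earlier results describe the canonical pairs of resolution (Beckmann, Pudlák, & Thapen, 2014) and of bounded-depth Frege systems (Pudlák, 2021) through games designed for that purpose. Here the pair of unrestricted Frege systems arises from a standard tractable language. Our encoding combines the interrogation of a proof (Pudlák & Buss, 1995) with the descent through a formula of Karchmer and Wigderson (1990). The additional idea is to give each occurrence of a variable its own copy, which makes every outcome of the interrogation a small OBDD.

Section 2 fixes notation and Section 3 defines interpolants. Section 4 treats the tractable case. Section 5 contains the main results, including an unconditional lower bound. Section 6 interprets them for explainable AI, and Section 7 concludes. Lemmas and proofs are in Appendixes A and B.

## 2. Boolean Logic Preliminaries

The literals of variable $X$ are $x$ and $\bar x$, and $\bar\ell$ is the complement of literal $\ell$. A *world* $\omega$ is a set containing one literal for each variable. We use the following semantics for quantifying a set of literals $L$ (Darwiche & Marquis, 2021):

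$$\omega\models\exists L\cdot\varphi \iff \text{some world } \omega' \text{ with } \omega'\setminus\omega\subseteq L \text{ satisfies } \varphi,$$

$$\omega\models\forall L\cdot\varphi \iff \text{every world } \omega' \text{ with } \omega'\setminus\omega\subseteq L \text{ satisfies } \varphi.$$

Quantifying both literals of a variable quantifies the variable. Quantifiers preserve implication, and quantifiers of the same kind commute.

An *NNF circuit* is built from literals and constants using and-nodes and or-nodes. Its size counts nodes and edges. It is *decomposable* if the inputs of each and-node share no variables, and *deterministic* if the inputs of each or-node are pairwise inconsistent. A *Decision-DNNF* is a decomposable circuit whose or-nodes have the form $(x\wedge\alpha)\vee(\bar x\wedge\beta)$.

A *vtree* is a full binary tree whose leaves are the variables. A *structured d-DNNF* is a deterministic circuit with binary and-nodes, given together with a vtree. For each and-node, some vtree node must have the variables of one input in its left subtree and those of the other input in its right subtree.

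An *SDD* (Darwiche, 2011) is a constant, a literal, or a *decision node*

$$(p_1\wedge s_1)\vee\dots\vee(p_k\wedge s_k).$$

The *primes* $p_i$ and *subs* $s_i$ are SDDs over the left and right subtrees of a vtree node, respectively. The primes are consistent, mutually exclusive and exhaustive. Every SDD is a structured d-DNNF. We call a decision node an *OBDD node* if its primes are $x$ and $\bar x$. OBDDs correspond to SDDs over right-linear vtrees.

An SDD is *canonical* if the subs of each node are pairwise inequivalent and no node has the form $\top\wedge\alpha$ or $(\alpha\wedge\top)\vee(\neg\alpha\wedge\bot)$. A function has one canonical SDD for each vtree.

A *pair* consists of two disjoint sets, the *yes-inputs* and the *no-inputs*. An algorithm *separates* the pair if it accepts the former and rejects the latter. A *reduction* between pairs maps yes-inputs to yes-inputs and no-inputs to no-inputs. *Quasi-polynomial* means $2^{(\log s)^{O(1)}}$ on inputs of size $s$.

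## 3. Mixed Quantification

Throughout, $E$ and $U$ are sets of literals that have no variable in common.

**Definition 1.** A formula or circuit $\Gamma$ is an *$(E,U)$-interpolant* of $\Delta$ iff

$$\exists E\,\forall U\cdot\Delta\ \models\ \Gamma\ \models\ \forall U\,\exists E\cdot\Delta.$$

**Proposition 1.** *Applying the quantifiers $\exists\ell$ for $\ell\in E$ and $\forall\ell$ for $\ell\in U$ to $\Delta$, in any order, yields an $(E,U)$-interpolant.*

That is, asking for an interpolant is weaker than asking for any particular interleaving. If the two extreme orders agree, the interpolant is unique up to equivalence and equals every interleaving.

The orders need not agree. For $\Delta=(x\Leftrightarrow y)$ we have $\exists X\forall Y\cdot\Delta=\bot$ and $\forall Y\exists X\cdot\Delta=\top$. Insisting on the first order is NP-hard on OBDDs: let the universal variables select a clause of a CNF, which is then evaluated on the existential variables.

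Computing interpolants comes down to the following pair.

**Definition 2.** For a language $\mathcal L$, the inputs of $\mathrm{Mix}(\mathcal L)$ are triples $(\Delta,\mathbf X,\mathbf Y)$. Here $\Delta\in\mathcal L$, and $\mathbf X,\mathbf Y$ are disjoint sets that together contain the variables of $\Delta$. The triple is a yes-input if some assignment to $\mathbf X$ makes $\Delta$ valid. It is a no-input if some assignment to $\mathbf Y$ makes $\Delta$ inconsistent. Such an assignment is called *winning*.

In other words, we must evaluate $\exists\mathbf X\forall\mathbf Y\cdot\Delta$ under the promise that it equals $\forall\mathbf Y\exists\mathbf X\cdot\Delta$.

**Proposition 2.** *Let $\mathcal L$ be the SDDs or the structured d-DNNFs. Interpolants for $\mathcal L$ can be computed as NNF circuits in polynomial time iff $\mathrm{Mix}(\mathcal L)$ can be separated in polynomial time. The same holds for quasi-polynomial time.*

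For these languages, winning assignments of either kind can be verified in polynomial time. Satisfiability therefore does not reduce to $\mathrm{Mix}(\mathcal L)$ unless $\mathsf{NP}=\mathsf{coNP}$, so we need another measure of its hardness.

## 4. Tractable Mixed Quantification

The procedures of Darwiche and Marquis prepare a circuit once and then quantify by substituting constants. We give this property a name. Let $\Gamma[E,U]$ result from NNF circuit $\Gamma$ by replacing $\ell$ with $\top$ for each $\ell\in E$, and $\bar\ell$ with $\bot$ for each $\ell\in U$.

**Definition 3.** An NNF circuit $\Gamma$ is *$\exists$-exact* iff $\Gamma[E,\emptyset]\equiv\exists E\cdot\Gamma$ for all $E$. It is *$\forall$-exact* iff $\Gamma[\emptyset,U]\equiv\forall U\cdot\Gamma$ for all $U$. It is *exact* iff it is both.

In switching theory, these are the circuits without 0-hazards, without 1-hazards, and without any hazards, respectively (Huffman, 1957; Jukna, 2021). Darwiche and Marquis (2021, Section 6) show that every Decision-DNNF or SDD is $\exists$-exact and can be rewritten in linear time into a $\forall$-exact circuit. A single circuit with both properties provides more.

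**Proposition 3.** *If $\Gamma$ is exact, then $\Gamma[E,U]$ is an $(E,U)$-interpolant of $\Gamma$.*

One property does not suffice. Take the Decision-DNNF $\Delta=(y\wedge x_1)\vee(\bar y\wedge x_2)$ with $E=\{x_1,x_2\}$ and $U=\{y,\bar y\}$. Both orders of quantification give $\top$, yet $\Delta[E,U]\equiv\bot$. Adding the consensus term $x_1\wedge x_2$ repairs this. The repair is classical for hazards, and Darwiche and Hirth (2020) apply it to Decision-DNNFs when computing reasons.

**Proposition 4 (Decision-DNNF).** *Adding the disjunct $\alpha\wedge\beta$ to every node $(x\wedge\alpha)\vee(\bar x\wedge\beta)$ of a Decision-DNNF yields an equivalent exact circuit. Hence interpolants of Decision-DNNFs, and of OBDDs, can be computed in linear time.*

## 5. Mixed Quantification and Frege Proofs

We first recall the pairs associated with Frege systems. We then relate them to a class of decision trees, and through these to SDDs.

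### 5.1 Frege Systems and Their Pairs

A *Frege system* is a finite, sound and implicationally complete set of schematic rules over $\neg,\wedge,\vee$. Axiom schemes are rules without premises. A *proof* is a sequence of formulas, called *lines*, each obtained from earlier lines by a rule. Its size is its number of symbols. All Frege systems simulate each other in polynomial time (Cook & Reckhow, 1979), so we fix one and treat other connectives and constants as abbreviations.

The *canonical pair* has inputs $(\varphi,1^m)$. This is a yes-input if $\varphi$ is satisfiable, and a no-input if $\neg\varphi$ has a proof of size at most $m$. Separability in polynomial time is known as *weak automatability*.

The *interpolation pair* has inputs $(\alpha,\beta,\pi)$, where $\alpha$ and $\beta$ share no variables and $\pi$ proves $\neg\alpha\vee\neg\beta$. This is a yes-input if $\alpha$ is satisfiable, and a no-input if $\beta$ is satisfiable.

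We use two known results.

**Fact 1** (Pudlák, 2003, with the reflection proofs of Buss, 1991). *The canonical pair and the interpolation pair of a Frege system reduce to each other in polynomial time.*

**Fact 2** (Bonet, Pitassi, & Raz, 2000). *If Frege systems have feasible interpolation, in particular if their interpolation pair is separable in polynomial time, then Blum integers can be factored by polynomial-size circuits.*

A Blum integer is a product of two primes congruent to 3 modulo 4.

### 5.2 Gate Trees

A formula over $\neg$ and binary $\wedge,\vee$ is *read-once* if no variable occurs in it twice. Its *gates* are its subformulas, including its variables.

**Definition 4.** A *gate tree* consists of a read-once formula $\Phi$ and a binary decision tree whose internal nodes test gates of $\Phi$. Each leaf is labeled by a constant or by the positive literal of a variable outside $\Phi$. The value of the gate tree at a world is the value of the label that this world reaches.

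A gate tree is thus a decision tree with derived features. For example, with $\Phi=(x_1\wedge y_1)\vee(x_2\wedge y_2)$ it may test $\Phi$, then $x_1\wedge y_1$, then $y_2$. A tree that tests only variables is covered by Proposition 4. Allowing derived features changes the problem as follows.

**Theorem 1.** *$\mathrm{Mix}(\text{gate trees})$ and the canonical pair of Frege systems reduce to each other in polynomial time.*

For the hardness direction, take a proof of $\neg\alpha\vee\neg\beta$ and replace each variable occurrence by a fresh *copy*. The lines are now read-once, but they may be false. The line $p\vee\neg p$, for example, becomes $p_1\vee\neg p_2$. A line can be false only if two copies of some variable disagree, and a small gate tree can find such a variable.

We give the copies of the variables of $\beta$ to $\mathbf Y$ and all other copies to $\mathbf X$. The tree decides against the side whose copies disagree. If every line is true, it decides against a side whose formula is false. A side with a satisfying assignment wins by copying that assignment faithfully.

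### 5.3 Sentential Decision Diagrams

The next result says that gate trees lie just one decision node beyond OBDDs.

**Proposition 5.** *A gate tree with $t$ leaves, whose formula has $n$ variables, can be converted in polynomial time into an SDD of size $O(tn^2)$. Every decision node other than the root is an OBDD node. If the leaves are labeled by distinct variables, the SDD can be taken canonical.*

SDDs of this shape were used by Bova (2016) to separate SDDs from OBDDs in size. We borrow from that work the use of fresh variables to obtain canonicity. We can now state our main result.

**Theorem 2.**

*(a) The canonical pair of Frege systems reduces in polynomial time to $\mathrm{Mix}(\mathrm{SDD})$. This holds even for canonical SDDs in which every decision node other than the root is an OBDD node.*

*(b) $\mathrm{Mix}(\text{structured d-DNNF})$, and hence $\mathrm{Mix}(\mathrm{SDD})$, reduces to the canonical pair of Frege systems in time $s^{O(\log s)}$ on inputs of size $s$.*

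For part (b), we evaluate the circuit by a shallow tree of bilinear maps over $\mathbb F_2$. A winning assignment is certified by one subspace for each node of this tree, in the manner of the identity test of Raz and Shpilka (2005). A Frege proof then shows that the two sides cannot both have certificates.

**Corollary 1.** *Interpolants of SDDs can be computed in quasi-polynomial time iff the canonical pair of Frege systems can be separated in quasi-polynomial time. The same holds for structured d-DNNFs.*

**Corollary 2.** *If interpolants of SDDs can be computed in polynomial time, then Frege systems are weakly automatable and Blum integers can be factored by polynomial-size circuits.*

### 5.4 Can One Circuit Serve Both Quantifiers?

Proposition 3 and Corollary 2 give a conditional reason why SDDs cannot be made exact efficiently. They do not exclude small exact circuits that are hard to find. The next result does, without assumptions. Let $\mathrm{Match}_n$ be the function of variables $Z_{ij}$ which says that a bipartite graph with $n$ vertices on each side has a perfect matching.

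**Theorem 3.** *One can construct, in time polynomial in $n$, an SDD $\Delta_n$ and disjoint variable sets $\mathbf X,\mathbf Y$ such that:*

*(a) $\exists\mathbf X\forall\mathbf Y\cdot\Delta_n\equiv\forall\mathbf Y\exists\mathbf X\cdot\Delta_n\equiv\mathrm{Match}_n$;*

*(b) $\Delta_n$ has an equivalent $\exists$-exact circuit and an equivalent $\forall$-exact circuit, each of size linear in that of $\Delta_n$;*

*(c) every exact circuit equivalent to $\Delta_n$ has size at least $2^{n^{1/3-o(1)}}$.*

That is, the two circuits that Darwiche and Marquis use for an SDD cannot in general be replaced by one. Either kind of hazard can be avoided cheaply, while avoiding both is exponentially expensive.

The proof follows the pattern of monotone feasible interpolation (Krajíček, 1997). The usual lower bound method for hazard-free circuits goes through hazard derivatives (Ikenmeyer et al., 2019), which are duals of complete reasons. It cannot give Theorem 3, since all complete reasons of an SDD have linear-size monotone circuits. Bounds beyond that method were obtained for formulas by Ikenmeyer, Komarath and Saurabh (2023) and by London Arazi and Shpilka (2024).

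## 6. Mixed Quantification for Explainable AI

Let $\Delta$ be a classifier, so worlds are instances and literals are characteristics. Let $E$ contain the characteristics that an applicant can acquire. Let $U$ contain characteristics, of other features, that circumstances may impose.

**Definition 5.** An instance $\omega$ is *secure* iff $\omega\models\exists E\,\forall U\cdot\Delta$. It is *exposed* iff $\omega\not\models\forall U\,\exists E\cdot\Delta$.

A secure applicant has a plan that works in every circumstance. An exposed applicant faces a circumstance in which no plan works, even one chosen with hindsight.

Consider the loan classifier $\Delta=(h\vee i)\wedge(\bar d\vee g)\wedge(\bar d\vee i)$ of Darwiche and Marquis. Its features are home ownership, high income, default and guarantor. Suppose that applicants can find a guarantor and may suffer a default, so $E=\{g\}$ and $U=\{d\}$. Then

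$$\exists g\,\forall d\cdot\Delta\equiv\exists g\cdot(g\wedge i)\equiv i,\qquad \forall d\,\exists g\cdot\Delta\equiv\forall d\cdot\big((h\vee i)\wedge(\bar d\vee i)\big)\equiv i.$$

Applicants with a high income are secure, and all others are exposed.

For a Decision-DNNF classifier, Proposition 4 builds in linear time one circuit that accepts every secure instance and rejects every exposed one.

For an SDD classifier, this distinction is hard even on a single instance known to be secure or exposed. Given an input of $\mathrm{Mix}(\mathrm{SDD})$, choose any instance $\omega$. Let $E$ and $U$ contain the literals of $\mathbf X$ and of $\mathbf Y$, respectively, that are absent from $\omega$. Then $\omega$ is secure for yes-inputs and exposed for no-inputs. By Theorem 2(a) and Facts 1 and 2, no polynomial-time algorithm tells these cases apart unless Blum integers can be factored by polynomial-size circuits.

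## 7. Concluding Remarks

Decision-DNNFs and SDDs support each literal quantifier equally well, but they differ when the quantifiers are combined. Interpolants take linear time on the former. On the latter they are quasi-polynomially equivalent to the canonical pair of Frege systems, and a common circuit for both quantifiers can require exponential size.

We leave two questions open. The first is whether the reduction in Theorem 2(b) can be made polynomial, as it is for gate trees. The second concerns unstructured d-DNNFs. They inherit our hardness results, but our converse relies on a vtree.

## Appendix A. Lemmas

Given a Frege proof $\pi$, let $\Phi_\pi$ be the conjunction of its lines, with every variable occurrence replaced by a fresh copy of that variable. This formula is read-once. Each occurrence of a subformula $\psi$ in a line becomes a gate, which we call a *copy of $\psi$*.

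The first lemma traces a disagreement between copies of a formula down to a variable.

**Lemma 1.** *Let gates $g,h$ be copies of a formula $\psi$ with $k$ variable occurrences. One can construct in polynomial time a decision tree $D(g,h)$ over the gates of $\Phi_\pi$, with $k$ leaves, each naming a variable of $\psi$. Every world that makes $g$ true and $h$ false gives different values to two copies of the variable named at the leaf it reaches.*

*Proof.* We use induction on $\psi$, writing $g_i,h_i$ for the inputs of $g,h$.

- If $\psi$ is a variable, the tree is a leaf naming it.
- If $\psi=\neg\psi_1$, use $D(h_1,g_1)$.
- If $\psi=\psi_1\vee\psi_2$, both $h_i$ are false. Test $g_1$. Continue with $D(g_1,h_1)$ if it is true, and with $D(g_2,h_2)$ otherwise.
- If $\psi=\psi_1\wedge\psi_2$, both $g_i$ are true. Test $h_1$. Continue with $D(g_1,h_1)$ if it is false, and with $D(g_2,h_2)$ otherwise.

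Each recursive call has a true first argument and a false second argument. Each variable occurrence of $\psi$ contributes one leaf. ∎

The second lemma extends this to a whole proof.

**Lemma 2.** *Given a Frege proof $\pi$ of size $S$, one can construct in polynomial time a decision tree $T_\pi$ over the gates of $\Phi_\pi$ with $O(S^2)$ leaves. One leaf is marked $\star$, and every other leaf names a variable of $\pi$. Moreover:*

*(i) a world reaching $\star$ satisfies the copy of the last line;*

*(ii) a world reaching a leaf that names $V$ gives different values to two copies of $V$.*

*Proof.* Test the copies of the lines in order. If all are true, go to $\star$.

Suppose line $j$ is the first whose copy is false. It follows from earlier lines by a rule with premises $\theta_1,\dots,\theta_r$ and conclusion $\theta_0$, under a substitution $\sigma$. The rule and these earlier lines can be found in polynomial time. Each occurrence of a letter $A$ in $\theta_0,\dots,\theta_r$ corresponds to a gate in the respective line, and that gate is a copy of $\sigma(A)$. There are at most $c$ such gates, where $c$ depends only on the Frege system. Test all of them.

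Suppose that, for every letter, its gates have a common value. These values form a truth assignment to the letters. Under it, each $\theta_i$ has the same value as the copy of its line. The premises are then true and the conclusion is false, which contradicts soundness. No world produces such an outcome, so we end it with a leaf naming an arbitrary variable.

In every other outcome, some letter has a true gate $g$ and a false gate $h$. Continue with $D(g,h)$. Property (ii) follows from Lemma 1, and each line contributes at most $2^cS$ leaves. ∎

The third lemma gives a shallow bilinear form for structured d-DNNFs. Its balancing step is the standard one of Brent (1974).

**Lemma 3.** *Let $\Delta$ be a structured d-DNNF of size $s$, without constants, that mentions $n\ge2$ variables. One can construct in polynomial time a binary tree of height $O(\log n)$ whose leaves are these variables, each occurring once. Each node $u$ has a function $f_u$ from assignments of the variables below $u$ to vectors over $\mathbb F_2$ of dimension $O(s^2)$. Moreover:*

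*(i) at a leaf, $f_u$ is given by its two values;*

*(ii) at a node with children $u_1,u_2$, we have $f_u=B_u(f_{u_1},f_{u_2})$ for an explicit bilinear map $B_u$;*

*(iii) the last coordinate is $1$ at a leaf, and $B_u$ computes it as the product of the children's last coordinates;*

*(iv) at the root, $f_u=(\Delta,1)$.*

*Proof.* Restrict the vtree to the variables of $\Delta$. For a vtree node $a$, define a vector $v_a$ with one coordinate equal to $1$ and one coordinate for each circuit node. The latter holds the value of the circuit node if all its variables lie below $a$, and $0$ otherwise.

Let $a$ have children $a_1,a_2$. We show by induction on the circuit that each coordinate of $v_a$ is a bilinear form in $v_{a_1},v_{a_2}$. The constant coordinate is the product of the two constant coordinates. For a circuit node whose variables lie below $a$, there are three cases.

- If its variables lie below one child, multiply its coordinate there by the other child's constant coordinate.
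- Any other or-node is the sum of its inputs, by determinism.
- Any other and-node has one input below each child, by structuredness, and is the product of their coordinates.

Let $b$ be a child of $a$, with sibling $b'$. Fixing $v_{b'}$ gives $v_a=M_{a,b}v_b$, where the *one-step matrix* $M_{a,b}$ is a linear function of $v_{b'}$. For any proper descendant $b$ of $a$, let $M_{a,b}$ be the product of the one-step matrices on the path from $a$ to $b$. Then $v_a=M_{a,b}v_b$, and $M_{a,b}$ depends only on the variables below $a$ that are not below $b$.

Starting at the vtree root, split these vectors and matrices recursively.

- For a vector $v_a$ on $k\ge2$ variables, descend into larger children until reaching a node $b$ with at most $2k/3$ variables. This node has more than $k/3$ variables. Write $v_a=M_{a,b}v_b$. Both factors have at most $2k/3$ variables.
- For a matrix on $k$ variables, take its one-step factor at which the running count of variables first exceeds $k/2$. Write the matrix as the product of what precedes this factor, the factor itself, and what follows it, omitting empty parts. The outer parts have at most $k/2$ variables each. The middle part is a linear function of a vector, which either has one variable or is split by the previous rule.

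Each multiplication is bilinear and partitions the variables between its operands. Linear maps can be composed into the bilinear maps above them. Within three levels of multiplication, every part has one variable or at most $2k/3$ variables. The resulting tree therefore has height $O(\log n)$, and all dimensions are at most $(s+1)^2$.

Finally, append a coordinate as in (iii) to every vector. At the root, keep only this coordinate and the one for $\Delta$. ∎

## Appendix B. Proofs

**Proof of Proposition 1.** Let $\ell,\ell'$ be literals of different variables. The choices of whether to switch on $\ell$ and $\ell'$ are independent. A choice for $\ell$ that works against both choices for $\ell'$ works against each, so $\exists\ell\,\forall\ell'\cdot\varphi\models\forall\ell'\,\exists\ell\cdot\varphi$. Since quantifiers preserve implication, moving an existential quantifier inward past a universal one can only weaken a formula. Any order can be reached from $\exists E\,\forall U$, and leads to $\forall U\,\exists E$, by such moves and by commuting quantifiers of the same kind. ∎

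**Proof of Proposition 2.** Suppose interpolants can be computed. Given $(\Delta,\mathbf X,\mathbf Y)$, let $E$ and $U$ contain all literals of $\mathbf X$ and $\mathbf Y$, respectively. An interpolant is valid for a yes-input and inconsistent for a no-input. Evaluating it at any world separates the pair.

Conversely, suppose we have a separating algorithm, clocked so that it always halts within its time bound. Fix $\Delta,E,U$. For a world $\omega$, let $\mathbf X_\omega$ and $\mathbf Y_\omega$ be the variables of $E\setminus\omega$ and $U\setminus\omega$. Let $\Delta_\omega$ result from fixing all other variables as in $\omega$. For an SDD, also delete the disjuncts whose primes become inconsistent. This takes polynomial time and stays within $\mathcal L$.

The triple $(\Delta_\omega,\mathbf X_\omega,\mathbf Y_\omega)$ is a yes-input if $\omega\models\exists E\forall U\cdot\Delta$. It is a no-input if $\omega\not\models\forall U\exists E\cdot\Delta$. The algorithm's answer, as a function of $\omega$, is therefore an interpolant. The standard simulation of algorithms by circuits yields an NNF circuit for it with polynomial overhead. ∎

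**Proof of Proposition 3.** An NNF circuit is a monotone function of the values supplied to its literals.

Suppose $\omega\models\exists E\forall U\cdot\Gamma$. Some $\omega'$ with $\omega'\setminus\omega\subseteq E$ then satisfies $\forall U\cdot\Gamma\equiv\Gamma[\emptyset,U]$. Consider a literal $\ell$ that receives value $1$ in this evaluation. We have $\bar\ell\notin U$ and $\ell\in\omega'\subseteq\omega\cup E$. So $\ell$ also receives value $1$ when $\Gamma[E,U]$ is evaluated at $\omega$. Hence $\omega\models\Gamma[E,U]$.

Now suppose $\omega\models\Gamma[E,U]$, and let $\omega'\setminus\omega\subseteq U$. A literal $\ell$ that receives value $1$ is either in $E$, or satisfies $\ell\in\omega$ and $\bar\ell\notin U$. In the second case $\ell\in\omega'$. Hence $\omega'\models\Gamma[E,\emptyset]\equiv\exists E\cdot\Gamma$. As $\omega'$ was arbitrary, $\omega\models\forall U\exists E\cdot\Gamma$. ∎

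**Proof of Proposition 4.** The transformation preserves equivalence and adds constant size per node. We prove exactness by induction on the original circuit. Literals and constants are exact. Both quantifiers distribute over a conjunction whose inputs share no variables.

Consider $(x\wedge\alpha)\vee(\bar x\wedge\beta)\vee(\alpha\wedge\beta)$, where $\alpha,\beta$ are exact and do not mention $X$. Fix a world and a quantification of one kind. Let $\alpha',\beta'$ be the values of the quantified inputs at that world.

If the quantification cannot change $X$, the literals $(x,\bar x)$ receive values $(1,0)$ or $(0,1)$. The node then evaluates to $\alpha'$ or $\beta'$, as required. If it can change $X$, they receive $(1,1)$ in the existential case and $(0,0)$ in the universal case. The node then evaluates to $\alpha'\vee\beta'$ or $\alpha'\wedge\beta'$, again as required. Proposition 3 gives the last claim. ∎

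**Proof of Theorem 1.** By Fact 1, we may work with the interpolation pair.

*From proofs to gate trees.* Given $(\alpha,\beta,\pi)$, take $\Phi_\pi$ and $T_\pi$ from Lemma 2. Let $\mathbf Y$ contain the copies of the variables of $\beta$, and let $\mathbf X$ contain all other copies. Label a leaf naming $V$ with $\bot$ if the copies of $V$ are in $\mathbf X$, and with $\top$ otherwise. Replace $\star$ by a test of the copy of $\alpha$ in the last line, leading to $\top$ if it is true and to $\bot$ otherwise.

Suppose $\alpha$ is satisfiable. Extend a satisfying assignment to all variables of $\pi$ outside $\beta$, and give each copy the value of its variable. Whatever values $\mathbf Y$ takes, Lemma 2(ii) excludes the leaves naming these variables. At $\star$, the copy of $\alpha$ is true. The tree therefore always returns $\top$.

Suppose $\beta$ is satisfiable, and assign $\mathbf Y$ by copying a satisfying assignment. No leaf naming a variable of $\beta$ is reached. At $\star$, the copy of $\neg\alpha\vee\neg\beta$ is true by Lemma 2(i). The copy of $\beta$ within it is true, so the copy of $\alpha$ is false. The tree therefore always returns $\bot$.

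*From gate trees to proofs.* A gate tree is monotone in the variables that label its leaves. Replacing a label by $\top$ if its variable is in $\mathbf X$, and by $\bot$ if it is in $\mathbf Y$, thus does not change which side has a winning assignment. We may assume that all labels are constants.

For a gate $g$ of $\Phi$, write $g^1=g$ and $g^0=\neg g$. For a leaf $a$, let $C_{a,g}$ be the conjunction of the test outcomes on the path to $a$ that concern $g$ or its subformulas. A world reaches $a$ iff it satisfies $C_{a,\Phi}$. Call a value $b$ *allowed* for $g$ at $a$ if this path has no test of $g$ with outcome $1-b$.

Formula $\alpha$ uses $\mathbf X$ and new variables $r_{a,g,b}$ for the leaves $a$ labeled $\bot$. For each such leaf it has the following conjuncts:

1. $V^b\Rightarrow r_{a,V,b}$, for each variable $V\in\mathbf X$ of $\Phi$ and each $b$ allowed for $V$;
2. $r_{a,V,b}$, for each variable $V\in\mathbf Y$ of $\Phi$ and each $b$ allowed for $V$;
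3. $r_{a,h,1-b}\Rightarrow r_{a,g,b}$, whenever $g=\neg h$ and $b$ is allowed for $g$;
4. $r_{a,g_1,b_1}\wedge r_{a,g_2,b_2}\Rightarrow r_{a,g,b}$, whenever $g=g_1\circ g_2$ with $\circ\in\{\wedge,\vee\}$ and $b=b_1\circ b_2$ is allowed for $g$;
5. $\neg r_{a,\Phi,0}\wedge\neg r_{a,\Phi,1}$.

Define $\beta$ in the same way from the leaves labeled $\top$, exchanging $\mathbf X$ and $\mathbf Y$. The two formulas share no variables.

Suppose $\mathbf X$ has a winning assignment. Make $r_{a,g,b}$ true iff this assignment, with some assignment to $\mathbf Y$, satisfies $C_{a,g}\wedge g^b$. Conjuncts 1–3 hold directly. Conjunct 4 holds because $g_1$ and $g_2$ share no variables, so their two assignments to $\mathbf Y$ can be combined. Conjunct 5 holds because no leaf labeled $\bot$ can be reached. Hence $\alpha$ is satisfiable. Symmetrically, $\beta$ is satisfiable if $\mathbf Y$ has a winning assignment.

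It remains to construct a proof of $\neg\alpha\vee\neg\beta$. For each leaf $a$ labeled $\bot$, derive

$$\alpha\wedge C_{a,g}\wedge g^b\ \Rightarrow\ r_{a,g,b}$$

by induction on $g$. If $b$ is not allowed, $C_{a,g}$ contains $g^{1-b}$ and the implication is trivial. Otherwise it follows from conjunct 1 or 2 when $g$ is a variable. For other gates it follows from conjunct 3 or 4, by cases on the values of the inputs of $g$.

Conjunct 5 now gives $\alpha\Rightarrow\neg C_{a,\Phi}$. Likewise, $\beta\Rightarrow\neg C_{a,\Phi}$ for leaves labeled $\top$. Moving up the decision tree, derive for each node that $\alpha\wedge\beta$ contradicts the conjunction of the outcomes leading to it. Each step is by cases on the gate tested there. At the root this yields $\neg\alpha\vee\neg\beta$.

There are polynomially many steps. Each consists of a bounded case analysis and a rearrangement of conjunctions of polynomial size. The proof can therefore be written in polynomial time. ∎

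**Proof of Proposition 5.** Arrange $\Phi$ so that the left input of each binary gate has at least as many variables as the right input. Order the variables from left to right.

Evaluate $\Phi$ by reading the variables in this order, computing each gate as soon as all its variables have been read. Between two reads, we need to store only the values of the maximal completed gates. Each of these is the left input of a gate whose right input contains the next variable. Descending into a right input at least halves the number of variables. So at most $\log_2 n$ values are stored, and there are at most $n$ states per position.

For a leaf $a$, let $p_a$ be true at the worlds that reach $a$. Modify the evaluation to reject as soon as a completed gate contradicts a test on the path to $a$. This gives an OBDD of size $O(n^2)$ for $p_a$, under an order that does not depend on $a$. Reduce these OBDDs and discard the inconsistent ones. Those remaining are mutually exclusive and exhaustive.

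Let $s_a$ be the label of $a$. Take a vtree whose left subtree is right-linear in the chosen order. Its right subtree contains the label variables, or a dummy variable if there are none. Then $\bigvee_a(p_a\wedge s_a)$ is the required SDD.

Reduced OBDDs are canonical SDDs once nodes equivalent to literals are replaced by those literals. If the labels are distinct variables, the subs of the root are pairwise inequivalent and nonconstant. The SDD is then canonical, after replacing the root by its sub if only one prime remains. ∎

**Proof of Theorem 2.** (a) Theorem 1 produces a gate tree with constant labels. Relabel each leaf by a fresh variable. Put that variable in $\mathbf X$ if the label was $\top$, and in $\mathbf Y$ otherwise. As noted in the proof of Theorem 1, this does not change which side has a winning assignment. Now apply Proposition 5.

(b) By Fact 1, it suffices to reduce to the interpolation pair. Propagate constants in $\Delta$. If fewer than two variables remain, decide the input directly and output a fixed yes-input or no-input. Otherwise apply Lemma 3.

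For each node $u$ of the resulting tree, let $P_u$ be a square matrix of new variables, of the dimension of $f_u$. Formula $\alpha$ expresses the following equations over $\mathbb F_2$:

1. $P_uf_u(V)=f_u(V)$, at a leaf $u$ with variable $V\in\mathbf X$;
2. $P_uf_u(0)=f_u(0)$ and $P_uf_u(1)=f_u(1)$, at a leaf with variable in $\mathbf Y$;
3. $P_uB_u(P_{u_1}e_i,P_{u_2}e_j)=B_u(P_{u_1}e_i,P_{u_2}e_j)$, at each internal node and for all unit vectors $e_i,e_j$;
4. the two rows of $P_{\mathrm{root}}$ are equal.

Formula $\beta$ uses separate matrices $Q_u$ and exchanges $\mathbf X$ with $\mathbf Y$. In place of equation 4, it says that the first row of $Q_{\mathrm{root}}$ is zero. With sums written as balanced formulas, $\alpha$ and $\beta$ have polynomial size. They share no variables.

*Winning assignments give satisfying assignments.* Suppose $\mathbf x$ is winning for $\mathbf X$. Let $S_u$ be the span of the vectors $f_u(\mathbf x,\mathbf y)$, as $\mathbf y$ ranges over the assignments to $\mathbf Y$. Let $P_u$ be a linear projection onto $S_u$. Equations 1 and 2 hold.

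The children of $u$ depend on disjoint variables. So $B_u$ maps any generator of $S_{u_1}$ and any generator of $S_{u_2}$ to a generator of $S_u$. By bilinearity, $B_u(S_{u_1},S_{u_2})\subseteq S_u$, which gives equation 3. Finally, $S_{\mathrm{root}}$ is spanned by $(1,1)$, which gives equation 4. Hence $\alpha$ is satisfiable.

If $\mathbf Y$ has a winning assignment, the corresponding root space is spanned by $(0,1)$. The same argument then satisfies $\beta$.

*The Frege proof.* Write the coordinates of $f_u$ as a vector of formulas $F_u$ over $\mathbf X\cup\mathbf Y$, by unfolding $F_u=B_u(F_{u_1},F_{u_2})$. Each level multiplies formula size by $s^{O(1)}$. All these formulas therefore have size $s^{O(\log s)}$.

We derive $\alpha\Rightarrow(P_uF_u=F_u)$ from the leaves upward. At a leaf this is equation 1, or follows from equation 2 by cases on the variable.

For an internal node, let $a,b$ be vectors of fresh variables. Multiply the instance $(i,j)$ of equation 3 by $a_ib_j$ and sum over $i,j$. By bilinearity, this gives

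$$P_uB_u(P_{u_1}a,P_{u_2}b)=B_u(P_{u_1}a,P_{u_2}b).$$

We thus obtain

$$\alpha\wedge(P_{u_1}a=a)\wedge(P_{u_2}b=b)\ \Rightarrow\ \big(P_uB_u(a,b)=B_u(a,b)\big).$$

This derivation only substitutes equals and expands and rearranges sums of $s^{O(1)}$ monomials of bounded degree. Such manipulations of sums have Frege proofs constructible in polynomial time (Buss, 1987). Substitute $F_{u_1},F_{u_2}$ for $a,b$ throughout the derivation. This gives the induction step, with size $s^{O(\log s)}$.

The same argument derives $\beta\Rightarrow(Q_uF_u=F_u)$. By Lemma 3(iii), a further induction derives that the last coordinate of each $F_u$ is $1$.

At the root, $\alpha$ now implies that the two coordinates of $F_{\mathrm{root}}$ are equal, so the first is $1$. Formula $\beta$ implies that the first is $0$. This proves $\neg\alpha\vee\neg\beta$, and the whole construction takes time $s^{O(\log s)}$. ∎

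**Proof of Corollaries 1 and 2.** Corollary 1 follows from Proposition 2 and Theorem 2, since quasi-polynomial bounds are closed under composition. Corollary 2 follows from Proposition 2, Theorem 2(a), and Facts 1 and 2. ∎

**Proof of Theorem 3.** We use two further known results.

- The pigeonhole principle for $n$ pigeons and $n-1$ holes has Frege proofs constructible in time polynomial in $n$ (Buss, 1987).
- Every circuit for $\mathrm{Match}_n$ built from positive literals, constants, $\wedge$ and $\vee$ has size at least $2^{n^{1/3-o(1)}}$ (Cavalar, Göös, Riazanov, Sofronova, & Sokolov, 2025, Theorem 1).

Let $n\ge2$. Let $i$ range over the left vertices, $j$ over the right vertices, $v$ over all vertices, and $t$ over $n-1$ slots. Variable $c_{ij}$ says that $i$ is matched to $j$. Variable $d_{tv}$ says that slot $t$ holds $v$. Define

$$\alpha=\bigwedge_i\bigvee_j c_{ij}\ \wedge\ \bigwedge_j\bigwedge_{i\ne i'}\neg(c_{ij}\wedge c_{i'j}),\qquad \beta=\bigwedge_t\bigwedge_{v\ne v'}\neg(d_{tv}\wedge d_{tv'}).$$

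Let $\kappa_{ij}=\bigvee_t(d_{ti}\vee d_{tj})$, which says that the slots cover the pair $(i,j)$. Put

$$\tau=\neg\alpha\vee\neg\beta\vee\bigvee_{i,j}(c_{ij}\wedge\neg\kappa_{ij}).$$

To prove $\tau$, let $q_{it}=d_{ti}\vee\bigvee_j(c_{ij}\wedge d_{tj})$ and assume $\neg\tau$. Each $i$ is matched along a covered pair, so $\bigvee_tq_{it}$ follows. A slot holds at most one vertex, and a right vertex has at most one partner. So $\neg(q_{it}\wedge q_{i't})$ follows for $i\ne i'$. Both derivations are case analyses of polynomial size. Substituting the $q_{it}$ into the proof of the pigeonhole principle gives a proof $\pi$ of $\tau$ in polynomial time.

Take $T_\pi$ from Lemma 2. Define $\mathbf X$, $\mathbf Y$ and the labels of the named leaves as in the first part of the proof of Theorem 1. Replace $\star$ by the following tests of gates in the last line:

1. If the copy of $\alpha$ is false, return $\bot$.
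2. Otherwise, if the copy of $\beta$ is false, return $\top$.
3. Otherwise, return $z_{ij}$ for the first true copy of a disjunct $c_{ij}\wedge\neg\kappa_{ij}$.

By Lemma 2(i), step 3 always finds such a disjunct. Label the remaining, unreachable leaf $\bot$. Let $\Delta_n$ be the SDD given by Proposition 5.

(a) Fix a graph. If it has a perfect matching, encode the matching in the variables $c_{ij}$. Give arbitrary values to the other variables of $\pi$ outside $\beta$, and copy this assignment to $\mathbf X$. Every assignment to $\mathbf Y$ then leads to $\top$, or to a label $z_{ij}$ with $(i,j)$ in the matching. So $\exists\mathbf X\forall\mathbf Y\cdot\Delta_n$ holds at this graph.

If the graph has no perfect matching, König's theorem gives a vertex cover with at most $n-1$ vertices. Place them in distinct slots and copy this assignment to $\mathbf Y$. Every assignment to $\mathbf X$ then leads to $\bot$, or to a label $z_{ij}$ with $(i,j)$ uncovered and hence not an edge. So $\forall\mathbf Y\exists\mathbf X\cdot\Delta_n$ fails at this graph. Together with Proposition 1, this proves (a).

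(b) This holds for every SDD (Darwiche & Marquis, 2021, Section 6).

(c) Let $\Gamma$ be an exact circuit equivalent to $\Delta_n$, with any additional variables fixed to constants. Let $E$ contain all literals of $\mathbf X$. Let $U$ contain all literals of $\mathbf Y$ and all positive literals $z_{ij}$.

Both $\Delta_n$ and $\mathrm{Match}_n$ are monotone in the variables $Z_{ij}$, so the quantifiers $\forall z_{ij}$ leave them unchanged. By (a), both $\exists E\forall U\cdot\Delta_n$ and $\forall U\exists E\cdot\Delta_n$ are equivalent to $\mathrm{Match}_n$. Proposition 3 then gives $\Gamma[E,U]\equiv\mathrm{Match}_n$.

The substitution removes all literals of $\mathbf X\cup\mathbf Y$ and all literals $\bar z_{ij}$. Hence $\Gamma[E,U]$ contains only positive literals. It is no larger than $\Gamma$, so $\Gamma$ has size at least $2^{n^{1/3-o(1)}}$. ∎
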